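# Underdetermined Sparse Separation of Nonnegative Sources When a Degenerate Source Has No Stand-Alone Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ linear mixtures of $m+1$ nonnegative sources, where one column of the mixing matrix is a positive combination of the others. Only the $m$ nondegenerate sources are required to have stand-alone peaks. Suppose that each sample containing the degenerate source has an unknown, uniformly random set of $t$ silent sources, with $t\ge2$ fixed. As $m\to\infty$, the sharp threshold for recovering the degenerate column is $(m/t)\ln m$ such samples. Above it, a polynomial-time algorithm succeeds for all source amplitudes. If the coordinates of the data in the basis of nondegenerate columns have relative error $\varepsilon$, the logarithmic error of the recovered column is $O(\varepsilon\ln m)$. With $O(m\ln m)$ samples, this is optimal up to a factor of order $\ln\ln m$. With two degenerate columns, deciding whether an $(m-1)$-sparse separation exists is complete for the existential theory of the reals.

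## 1. Introduction.

This paper concerns the underdetermined blind source separation model
$$X=AS,\tag{1.1}$$
in which the mixtures $X$ are known, the $m\times n$ mixing matrix $A$ and the sources $S$ are unknown, all three are nonnegative, and $n>m$.

A source has a *stand-alone peak* if it is the only active source in some sample (column). Naanaa and Nuzillard [16] used such peaks to find the columns of $A$ as the edges of the cone generated by the data. A *degenerate* column, which lies inside that cone, cannot be found in this way. Sun and Xin [20] treated one degenerate column by assuming that at most $m-1$ sources overlap in any sample. Nadisic, Vandaele, Cohen, and Gillis [17] allowed several degenerate columns and any overlap bound. Both methods look for a degenerate column among the data points, so both need its stand-alone peak.

Other approaches leave the same gap. Facet-based factorization [1] dispenses with peaks but recovers only edges of the cone. The identifiability arguments of sparse component analysis [5, 9] locate hyperplanes from many samples lying on each.

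We therefore ask: *can the degenerate source be recovered, efficiently and stably, if it is never seen alone?*

For one degenerate column and random silent sources, the answer is yes. Under the overlap bound $m-1$, it takes $(\frac12+o(1))m\ln m$ samples containing that source, although these samples are spread over $\binom m2$ hyperplanes. The amplitudes may be chosen by an adversary, and no lower bound or general position is required of them. We take the nondegenerate columns as known from their peaks, and measure noise as a relative error in the coordinates that they define.

The starting point is that, after taking logarithms, the data lie on a tropical hyperplane. Finding a tropical hyperplane through given points reduces to a mean payoff game [3, 10]. Such games can now be solved in polynomial time, by a result of OpenAI refined in [7]. This settles noiseless fitting, but not stability. The best-fitting hyperplane of Akian, Gaubert, Qi, and Saadi [4] can be arbitrarily wrong in our setting. The tropical median of Comăneci and Joswig [6] needs at least $6.5$ times the threshold number of samples for exact recovery. Our algorithm starts from that median and repairs it.

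Section 2 gives the logarithmic formulation and two examples. Section 3 characterizes uniqueness and states the main result, Theorem 3.2. Section 4 describes the algorithm, and section 5 proves its error bound. Section 6 shows that a second degenerate column makes exact separation $\exists\mathbb R$-complete. Section 7 lists what remains open.

## 2. Silent sets and examples.

Let $m\ge3$, and write $[m]=\{1,\dots,m\}$. Fix an overlap bound $1\le k\le m-1$, and put $t=m+1-k\ge2$. The condition of [20] is the case $t=2$.

*Assumption H.* We have $A=[B,\,Ba]$, where $B\ge0$ is invertible and $a>0$. Each of the first $m$ sources has a stand-alone peak. Each column of $S\ge0$ has at most $k$ nonzero entries.

The columns of $X$ and of $B$ then generate the same cone, so $X$ determines $B$ up to scaling and permutation. The matrix $Y=B^{-1}X$ has entries
$$y_{ij}=a_i\sigma_j+s_{ij},\tag{2.1}$$
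where $\sigma$ is the last row of $S$.

A column of $Y$ with a zero entry has $\sigma_j=0$ in every factorization and says nothing about $a$. A positive column has $\sigma_j>0$, because $k<m$. We keep only the positive columns and let $p$ be their number. The *silent set* of sample $j$ is $Z_j=\{i\in[m]:s_{ij}=0\}$, so that $|Z_j|\ge t$.

**Lemma 2.1.** *For $b>0$, the matrix $[B,Bb]$ occurs in a factorization satisfying H if and only if, for every $j$, the maximum of $b_i/y_{ij}$ over $i$ is attained at least $t$ times. The sources are then determined by $b$.*

*Proof.* A representation $y_{ij}=b_i\sigma'_j+s'_{ij}$ with at most $k$ nonzero coefficients has $\sigma'_j>0$, and at least $t$ of the $s'_{ij}$ vanish. Since $s'\ge0$, this forces $\sigma'_j=\min_i y_{ij}/b_i$, with the minimum attained at least $t$ times. Conversely, this choice of $\sigma'_j$ gives such a representation. ∎

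For $t=2$, this is a system of tropical linear equations in $\ln b$. The next two examples show the limits of fitting the data.

*Example 1.* A stand-alone peak does not guarantee uniqueness. Let $m\ge4$, $a=(1,\dots,1)^T$, $b=(1,1,2,\dots,2)^T$, and $X=[I,a,b]$. We have
$$b=a+e_3+\dots+e_m,\qquad a=\tfrac12(b+e_1+e_2).$$
Both $[I,a]$ and $[I,b]$ thus give factorizations with overlap at most $m-1$ in which every source has a stand-alone peak. Theorem 3.1 of [20] therefore needs an additional hypothesis when $m\ge4$, such as the random amplitudes of [17].

*Example 2.* A best fit need not be stable. Take any sets $Z_j$ of size $t$, all $a_i=\sigma_j=1$, and $s_{ij}=\eta>0$ for $i\notin Z_j$. A relative perturbation of size $\eta$ turns $Y$ into the all-ones matrix. By Lemma 2.1, this matrix is fitted exactly by every $b$ whose largest entry occurs $t$ times, however far $b$ is from $a$.

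## 3. Conditions for unique separation.

### 3.1. Prescribed silent sets.

Without noise, uniqueness depends only on the zeros of $S$.

**Theorem 3.1.** *A factorization satisfying H is the only such factorization, up to scaling and permutation, if and only if for every nonempty proper subset $W\subset[m]$ there is a sample $j$ with*
$$1\le|Z_j\cap W|\le t-1.\tag{3.1}$$

*Proof.* Suppose that $b$ is not proportional to $a$, and let $W$ be the set on which $b_i/a_i$ is largest. If $Z_j$ meets $W$, then $b_i/y_{ij}$ is largest exactly on $Z_j\cap W$. Hence (3.1) and Lemma 2.1 exclude $b$.

Conversely, suppose that (3.1) fails for some $W$ and all $j$. Multiply the entries of $a$ in $W$ by a number slightly larger than one. Each maximum is then attained on $Z_j$ or on $Z_j\cap W$, in either case at least $t$ times. ∎

For $t=2$, the criterion also follows from the local dimension formula of [10, Theorem 15] and the connectedness of tropical solution sets. Related criteria appear in [13, 18]. If all $|Z_j|=t$, it says that the hypergraph with edges $Z_j$ is connected. Thus $\lceil (m-1)/(t-1)\rceil$ well-placed samples suffice.

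### 3.2. Random silent sets.

From here through section 5, $Z_1,\dots,Z_p$ are independent uniform $t$-subsets of $[m]$. An *instance* consists of any $a>0$, $\sigma>0$, and $s\ge0$ with $s_{ij}=0$ for $i\in Z_j$, together with an observation $\tilde Y>0$ of (2.1) satisfying
$$|\ln(\tilde y_{ij}/y_{ij})|\le\varepsilon/2\qquad\text{for all }i,j.\tag{3.2}$$
The instance may depend on the sets $Z_j$, and further entries of $s$ may vanish. Errors are measured in Hilbert's projective metric
$$d_H(a,b)=\max_i\ln(a_i/b_i)-\min_i\ln(a_i/b_i).$$

**Theorem 3.2.** *Fix $t\ge2$ and $\delta>0$. There are absolute constants $C_0,c_0>0$ such that each of the following holds with probability tending to one as $m\to\infty$.*

*(a) Let $p=\lceil(1+\delta)(m/t)\ln m\rceil$. For every $\varepsilon\ge0$ and every instance, the algorithm of section 4, given $\tilde Y$, $t$, and $\varepsilon$, returns $\hat a$ with*
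$$d_H(\hat a,a)\le C_0\,\varepsilon\ln m.$$
*It runs in polynomial time when $\tilde Y$ and $e^\varepsilon$ are rational.*

*(b) For the same $p$, every estimator, even one that knows the sets $Z_j$, has error at least $c_0\,\varepsilon\ln m/\ln\ln m$ on some instance.*

*(c) If $p\le(1-\delta)(m/t)\ln m$, then in no instance does $Y$ determine $a$ up to scaling.*

Part (a) extends to larger $p$ by discarding samples. For (a) and (b), put
$$d=tp/m,\qquad \lambda=\lceil d^{2/3}\rceil,\qquad h=m/d,\qquad h_0=m/d^6.$$
Thus $d\sim(1+\delta)\ln m$. We assume throughout that $m$ is large in terms of $t$ and $\delta$.

Let $\operatorname{touch}(W)$ count the samples with $Z_j\cap W\ne\emptyset$, and let $\operatorname{in}(W)$ count those with $Z_j\subseteq W$. Let $\mathcal Q$ be the set of positive semidefinite, entrywise nonnegative $m\times m$ matrices with trace $1$ and entry sum at most $h$. For nonempty $M\subseteq[m]$, write
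$$Q[M]=\min_{i,l\in M}Q_{il}.$$
If $1\le|W|\le h$, then $Q_W=\mathbf 1_W\mathbf 1_W^T/|W|$ belongs to $\mathcal Q$. The value $Q_W[M]$ is $1/|W|$ when $M\subseteq W$, and is zero otherwise.

**Lemma 3.3.** *For $p$ as in (a), the following hold with probability tending to one.*

* *(P1) Every index lies in at least $d^{19/20}$ and at most $d^2$ of the sets $Z_j$.*
* *(P2) $\sum_jQ[Z_j]\le\lambda$ for all $Q\in\mathcal Q$. In particular, $\operatorname{in}(W)\le\lambda|W|$ when $|W|\le h$.*
* *(P3) If $|W|\le m/2$, then $\operatorname{in}(W)\le\frac45p|W|/m$. If also $|W|\ge h_0$, then $\operatorname{touch}(W)\ge\frac54p|W|/m$.*

*Proof.* Each degree is binomial with mean $d$. By Chernoff's bounds, it lies outside the range in (P1) with probability at most $e^{-(1-o(1))d}=o(1/m)$.

For (P2), choose a uniform pair inside each $Z_j$. These pairs are independent uniform edges of the complete graph. With probability $1-o(1)$, none occurs three times. The graph of distinct pairs is uniform given its number of edges, which is at most $p$. It can therefore be coupled to lie, with probability $1-o(1)$, in the random graph $G(m,q)$ with $q=2p/\binom m2$.

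Let $G$ be the adjacency matrix of the latter graph. When $mq$ is at least a constant multiple of $\ln m$, one has $\|G-\mathbb EG\|=O(\sqrt{mq})$ with probability $1-o(1)$ [15, Theorem 5.2]. Consequently
$$\sum_jQ[Z_j]\le\langle G,Q\rangle\le qh+O(\sqrt d)\le\lambda.$$
Taking $Q=Q_W$ gives the second claim.

For $|W|<h_0$, (P3) follows from (P2). Otherwise put $x=|W|/m\le\frac12$. The binomial variable $\operatorname{touch}(W)$ has mean at least $p(1-(1-x)^2)\ge\frac32px$. The binomial variable $\operatorname{in}(W)$ has mean at most $px^2\le\frac12px$. Hence (P3) fails for $W$ with probability $\exp(-\Omega(d|W|/t))$. There are at most $(ed^6)^{|W|}$ sets of this size, so a union bound applies. ∎

*Proof of Theorem 3.2(b) and (c).* For (b), let $R=\lfloor\ln m/\ln(td^2)\rfloor$. Let $\rho(i)$ be the hypergraph distance from $1$ to $i$, truncated at $R$. By (P1), some index has $\rho(i)=R$. Compare the choices
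$$a_i=\sigma_j=1\qquad\text{and}\qquad a'_i=e^{\varepsilon\rho(i)},\quad\sigma'_j=e^{-\varepsilon\min_{Z_j}\rho}.$$
For $i\in Z_j$, we have $y_{ij}=1$ and $y'_{ij}\in\{1,e^\varepsilon\}$. For $i\notin Z_j$, choose the amplitudes so that $y_{ij}=y'_{ij}=e^{\varepsilon R}$. The entrywise geometric mean of $Y$ and $Y'$ satisfies (3.2) for both. Since $d_H(a,a')=\varepsilon R$, any estimate errs by at least $\varepsilon R/2$ on one of them.

For (c), the expected number of indices lying in no $Z_j$ is $m(1-t/m)^p\ge m^{\delta-o(1)}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives such an index $i$ with probability $1-o(1)$. We may then decrease $a_i$ and increase the $s_{ij}$ without changing $Y$. ∎

## 4. Transportation method.

### 4.1. Recovery of the hidden column.

For $u\in\mathbb R^m$, which stands for an estimate of $\ln a$, define
$$z_{ij}=-\ln\tilde y_{ij},\qquad f_j(u)=\max_i(u_i+z_{ij}),\qquad\Phi(u)=\sum_jf_j(u).$$
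An *assignment* at $u$ is a matrix $P\ge0$ with column sums $1$ such that $P_{ij}>0$ only if $i$ attains $f_j(u)$. Its row sums are called *loads*. The load vectors of assignments are exactly the subgradients of $\Phi$ at $u$.

The algorithm first gives all indices the same load. This overestimates $a_i$ for the few sources that are rarely silent, and their errors can mask one another. It then searches for small sets of indices that capture too many samples, and caps their loads.

Put $N=\lceil6\log_{5/4}d\rceil$ and $\theta=(3N+1)\varepsilon$.

1. Find a minimizer $\bar u$ of $\Phi(u)-\frac pm\sum_iu_i$. Set $u=\bar u$ and $F=\emptyset$, and give every index the score $\omega_i=0$.
2. Let $M_j=\{i:u_i+z_{ij}\ge f_j(u)-\theta\}$. Call $j$ *open* if some index outside $F$ attains $f_j(u)$, and fix one such index $o(j)$. Find $Q\in\mathcal Q$ for which $\sum_{j\text{ open}}Q[M_j]$ is within $1$ of its maximum. If this sum is less than $2\lambda$, return $\hat a=\exp u$.
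3. Scale down the numbers $Q[M_j]$, for $j$ open, to numbers $\beta_j$ with sum $2\lambda$. Add $Q_{ii}+\sum_{j:\,o(j)=i}\beta_j$ to each $\omega_i$. Set $F=\{i:\omega_i\ge1\}$.
4. Find a minimizer $u'$ of $\Psi(x)=\Phi(x)-3\lambda\sum_ix_i$ over
$$D_F=\{x:\ x\le\bar u,\ x_i=\bar u_i\text{ for }i\notin F\}.$$
Replace $u$ by the entrywise minimum $u\wedge u'$, and return to step 2.

*Remarks.*

i. The objective in step 1 is piecewise linear and bounded below, since a maximum dominates an average. A minimizer in step 4 exists whenever $F\ne[m]$, which Lemma 5.2 ensures.

ii. At step 2, $u$ always minimizes $\Psi$ over $D_F$. This is clear for $F=\emptyset$. In step 4, $u\vee u'$ lies in the old domain and $u\wedge u'$ lies in the new one. The claim is therefore preserved, because
$$\Psi(u\wedge u')+\Psi(u\vee u')\le\Psi(u)+\Psi(u').$$

iii. Steps 1 and 4 are linear programs with difference constraints. Their duals are minimum-cost flow problems whose supplies, multiplied by $m$, are polynomially bounded integers. The successive shortest path method solves them by adding, subtracting, and comparing path costs. It can thus be run multiplicatively, on rationals of polynomial size. Step 2 is a concave maximization over $\mathcal Q$. Within the trace-one hyperplane, this set contains a ball of inverse polynomial radius around $(I+\mathbf 1\mathbf 1^T/m)/(m+1)$. The ellipsoid method [11] therefore finds $Q$ in polynomial time.

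iv. Step 1 is the tropical median of [6]. Step 2 borrows the idea of analyzing a semidefinite relaxation by a spectral bound that survives adversarial changes [8, 14].

v. Step 1 alone misses the threshold. Suppose that $\varepsilon=0$ and that $s_{ij}>0$ for all $i\notin Z_j$. Then $\ln a$ is a minimizer only if every index lies in at least $p/m$ silent sets. For $p\sim cm\ln m$, a given index fails this with probability $m^{-c(t-1-\ln t)+o(1)}$. The degrees are negatively associated [12], so some index fails with probability $1-o(1)$ when $c<1/(t-1-\ln t)$. For $t=2$, this constant is about $3.26$, against $1/2$ in Theorem 3.2.

### 4.2. Recovery of the sources.

Following Lemma 2.1, set $\hat\sigma_j=\min_i\tilde y_{ij}/\hat a_i$ and $\hat s_{ij}=\tilde y_{ij}-\hat a_i\hat\sigma_j$. Since $\sigma_j=\min_iy_{ij}/a_i$, we have $d_H(\hat\sigma,\sigma)\le d_H(\hat a,a)+\varepsilon$. In Theorem 3.2(a) with $\varepsilon=0$, all sources are thus recovered exactly, up to scaling.

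## 5. Robustness of the method.

We prove Theorem 3.2(a), assuming (P1)–(P3). The argument is deterministic.

Rescale $a$, and $\sigma$ inversely, so that $0$ is a median of the entries of $\bar u-\ln a$. For the current $u$, put
$$w=u-\ln a,\qquad\zeta_{ij}=\ln\frac{\tilde y_{ij}}{a_i\sigma_j}+\frac\varepsilon2,\qquad v_j=\max_i(w_i-\zeta_{ij}).$$
By (3.2), all $\zeta_{ij}\ge0$, and $\zeta_{ij}\le\varepsilon$ for $i\in Z_j$. The quantities $u_i+z_{ij}$ and $w_i-\zeta_{ij}$ differ by a term depending only on $j$. Hence, if $i$ comes within $\gamma$ of attaining $f_j(u)$, then
$$w_l-\varepsilon\le v_j\le w_i+\gamma\qquad\text{for all }l\in Z_j.\tag{5.1}$$

For integers $c\ge0$, let
$$U(c)=\{i:w_i>c\varepsilon\},\qquad L(c)=\{i:w_i<-c\varepsilon\}.$$
Write $\bar U(c)$ and $\bar L(c)$ for these sets when $u=\bar u$. Taking $\gamma=0$ in (5.1) gives two facts about any assignment at $u$.

* (A) If $Z_j$ meets $U(c+1)$, then all the mass of column $j$ lies in $U(c)$.
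* (B) If column $j$ puts mass on $L(c+1)$, then $Z_j\subseteq L(c)$.

### 5.1. The two linear programs.

Optimality in step 1 gives an assignment at $\bar u$ with all loads equal to $p/m$. By (B) and (P3),
$$\tfrac pm|\bar L(c+1)|\le\operatorname{in}(\bar L(c))\le\tfrac45\tfrac pm|\bar L(c)|.$$
By (A) and (P3), $\frac54|\bar U(c+1)|\le|\bar U(c)|$ as long as $|\bar U(c+1)|\ge h_0$. Put $E=\bar U(N)$. Since $(4/5)^Nm\le h_0$, we obtain
$$|\bar L(c)|\le(4/5)^cm,\qquad|E|\le h_0.\tag{5.2}$$

By Remark ii, at every visit to step 2 there is an assignment at $u$ such that
$$\text{each }i\in F\text{ has load at most }3\lambda,\text{ with equality if }u_i<\bar u_i.\tag{5.3}$$
The next lemma shows that capping the loads of any small set does little harm.

**Lemma 5.1.** *If $|F|\le h-h_0$ at step 2, then $|L(2N)|\le2h_0$ and $\min_iw_i\ge-D\varepsilon$, where $D=N+\lceil\log_{5/4}(3m)\rceil$.*

*Proof.* For $c\ge N$, the set $L(c)$ lies in $F\cup\bar L(N)$, so it has at most $h$ elements. Each index in $L(c+1)\setminus\bar L(c+1)$ has load $3\lambda$. By (B) and (P2),
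$$3\lambda\bigl(|L(c+1)|-|\bar L(c+1)|\bigr)\le\operatorname{in}(L(c))\le\lambda|L(c)|.$$
Thus $|L(c+1)|\le(4/5)^{c+1}m+\frac13|L(c)|$. Induction gives $|L(N+n)|\le2m(4/5)^n$ for all $n\ge0$, and both claims follow. ∎

### 5.2. The number of rounds.

Step 3 may put well-estimated indices into $F$. We must show that it does so rarely.

**Lemma 5.2.** *Step 3 is executed at most $h_0d^3<m$ times, and $|F|\le h-h_0$ throughout.*

*Proof.* Suppose that step 3 has been executed $R$ times, each time starting from $|F|\le h-h_0$. We show that $R\le h_0d^3$. The total score is then $R(1+2\lambda)\le h_0d^4\le h-h_0$. This bounds the new $F$, so the lemma follows by induction on $R$.

In a given round, call an open sample *bad* if $Z_j\not\subseteq M_j$. The other open samples have $\beta_j\le Q[M_j]\le Q[Z_j]$, so their weights sum to at most $\lambda$ by (P2). Bad samples therefore carry weight at least $\lambda$ in every round. We bound their total weight in two cases.

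*Case 1: $o(j)\in E$.* An index $i$ serves as some $o(j)$ only in rounds that begin with $\omega_i<1$. The weight it receives is less than $1$ before the last such round, and at most $2\lambda$ in that round. This case contributes at most $h_0(1+2\lambda)$.

*Case 2: $o(j)\notin E$.* By (5.1) and Lemma 5.1,
$$-(D+1)\varepsilon\le v_j\le N\varepsilon.\tag{5.4}$$
If $Z_j$ missed $L(2N)$, each $l\in Z_j$ would satisfy
$$w_l-\zeta_{lj}\ge-(2N+1)\varepsilon\ge v_j-\theta,$$
and $j$ would not be bad. So $Z_j$ meets $L(2N)$. That set only grows, because $u$ only decreases. By Lemma 5.1 in round $R$ and (P1), at most $2h_0d^2$ samples ever fall under this case.

Fix one of them, and cover the range (5.4) by $N+D+1$ closed intervals of length $\varepsilon$. Consider the rounds in which $j$ falls under Case 2 and $v_j$ lies in one given interval. Let $i=o(j)$ in the last of these rounds.

Since $F$ only grows, $i\notin F$ at the start of each of them. The value $w_i-\zeta_{ij}$ is therefore the same in all of them, and it lies in the given interval. Hence $i\in M_j$ and $\beta_j\le Q_{ii}$ each time. The values $Q_{ii}$ sum to less than $1$ before the last round, and the last value is at most $1$. Sample $j$ thus contributes at most $2$ for each interval.

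Combining the cases gives
$$\lambda R\le h_0(1+2\lambda)+4h_0d^2(N+D+1).$$
Since $N+D=O(d)$ and $\lambda\to\infty$, we conclude that $R\le h_0d^3$. ∎

### 5.3. The final error.

*Proof of Theorem 3.2(a).* Lemma 5.2 and Remark iii give the running time. Lemma 5.1 bounds $w$ from below at termination, so it remains to bound $w$ from above.

Let $W\subseteq E$ be nonempty. At termination, the maximum in step 2 is less than $2\lambda+1\le3\lambda$. Testing with $Q_W$ shows that at most $3\lambda|W|$ open samples have $M_j\subseteq W$. A sample that is not open and has $M_j\subseteq W$ puts all its mass on $W\cap F$. By (5.3), there are at most $3\lambda|W|$ of these. Hence
$$\#\{j:M_j\subseteq W\}\le6\lambda|W|.\tag{5.5}$$

Let $c\ge N$. Then $U(c)\subseteq E$, because $u\le\bar u$. If $Z_j$ meets $U(c+3N+2)$, then (5.1) with $\gamma=\theta$ gives $M_j\subseteq U(c)$. By (P1) and (5.5),
$$\frac{d^{19/20}}t\,|U(c+3N+2)|\le\operatorname{touch}\bigl(U(c+3N+2)\bigr)\le6\lambda|U(c)|.$$
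Each increase of $c$ by $3N+2$ therefore shrinks $U(c)$ by a factor of at least $d^{1/4}$. After $\lceil4\ln m/\ln d\rceil$ such increases, the set is empty. Since $N=O(\ln d)$,
$$d_H(\hat a,a)\le\varepsilon\Bigl(D+N+(3N+2)\Bigl\lceil\frac{4\ln m}{\ln d}\Bigr\rceil\Bigr)\le C_0\,\varepsilon\ln m.\qquad∎$$

## 6. Extension to two degenerate columns.

We now turn to arbitrary noiseless data and the overlap bound $m-1$.

*Problem* SEP($r$). Given a rational matrix $X\ge0$ with $m$ rows whose first $m$ columns form $I$, decide whether there is a positive real $m\times r$ matrix $C$ such that every column of $X$ is a nonnegative combination of at most $m-1$ columns of $[I,C]$.

### 6.1. Degeneracy of degree one.

**Proposition 6.1.** *SEP(1) is decidable in polynomial time, and every solvable instance has a rational solution.*

*Proof.* Put $z_{ij}=-\ln x_{ij}$ on the positive columns. By Lemma 2.1, we must solve
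$$u_i\le\max_{l\ne i}(u_l+z_{lj}-z_{ij})\qquad\text{for all }i,j.$$
This is possible exactly when some choice of one $l$ per inequality yields difference constraints with no negative simple cycle. Shortest paths then give a solution with $\exp u$ rational.

Each constant is the logarithm of a quotient of positive integers bounded by some $H$ of polynomial bit length. A negative simple cycle thus has weight at most $-H^{-m}$. Rounding the constants up to dyadic rationals, with error less than $H^{-m}/m$, preserves solvability in both directions. Such max-plus systems reduce in polynomial time to mean payoff games with integer weights [3, 10], which are solvable in polynomial time [7, Theorem 1]. ∎

### 6.2. Degeneracy of degree two.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP. Shitov [19] proved that nonnegative matrix factorization is $\exists\mathbb R$-complete when the number of unknown columns is unbounded. Under the overlap condition, two unknown columns suffice.

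**Theorem 6.2.** *SEP(2) is $\exists\mathbb R$-complete, and some solvable instances have no rational solution.*

The padding and the duplicated variables below adapt devices from [10]. Encoding arithmetic by collinearity goes back to von Staudt.

*Proof.* Sparseness of a column says that some three of its $m+2$ coefficients vanish. This is a disjunction of polynomial size, so the problem lies in $\exists\mathbb R$.

For hardness we use ETR-INV, which is $\exists\mathbb R$-complete [2]. It asks whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[\frac12,2]$.

Write $C=[a,b]$. A *test* is a set $J$ of two or three rows together with a positive vector $g\in\mathbb Q^J$ having an entry equal to $1$. It is *passed* if $g$ is a nonnegative combination of at most $|J|-1$ of the vectors $a_J$, $b_J$, and $e_i$ for $i\in J$.

*Step 1: data columns enforce tests.* For each test and each $\tau=1,\dots,m\binom{m+2}3+1$, put into $X$ the column that equals $g$ on $J$ and has the entries
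$$240\tau,\ 240\tau^2,\ \dots,\ 240\tau^{m-|J|}$$
in the remaining rows.

Suppose that all these columns have sparse representations. Then some set of $m-1$ columns of $[I,C]$ represents at least $m+1$ of them. Any $m-|J|+1$ distinct points of this moment curve are affinely independent. The span of the set therefore contains $e_i$ for every $i\notin J$, and its projection to $\mathbb R^J$ has dimension at most $|J|-1$. By Carathéodory's theorem for cones, the test is passed.

Conversely, suppose that the test is passed and that all entries of $C$ lie in $[\frac14,60]$. The coefficients of $a_J$ and $b_J$ sum to at most $4$, so they contribute at most $240$ to any row. Adding multiples of the $e_i$ with $i\notin J$ represents each of our columns with at most $m-1$ terms.

It remains to express ETR-INV by tests, so that every solution of the system gives a matrix $C$ with entries in $[\frac14,60]$.

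*Step 2: constants and copies.* The test on rows $i,l$ with $g=(c,1)$, denoted by $(i,l;c)$, says that
$$a_i=ca_l\quad\text{or}\quad b_i=cb_l.$$
Scale the columns so that $a_1=b_1=1$. The tests $(2,1;1)$ and $(2,1;2)$ force $\{a_2,b_2\}=\{1,2\}$. After exchanging the columns if necessary, $(a_2,b_2)=(1,2)$.

The pair of tests $(i,1;c)$, $(i,2;c)$ is now equivalent to $a_i=c$. The pair $(i,1;c)$, $(i,2;c/2)$ is equivalent to $b_i=c$.

To force $a_i=ca_l$, take three new rows $n$ and fix their entries $b_n$ at $1,2,3$. Impose $(i,n;c)$ and $(n,l;1)$ for each. At most one $n$ has $b_i=cb_n$, and at most one has $b_n=b_l$. For some $n$, therefore, $a_i=ca_n=ca_l$. Conversely, if $a_i=ca_l$, setting $a_n=a_l$ passes these tests. Equations $b_i=cb_l$ are forced in the same way.

An *$a$-variable* is the entry of $a$ in a row reserved for it, and a *$b$-variable* is defined likewise. We can now create a row whose point $(a_i,b_i)$ has as its first coordinate any positive rational constant or multiple of an $a$-variable. The same holds for its second coordinate and $b$-variables.

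*Step 3: arithmetic.* A three-row test with $g=(1,1,1)$ is passed exactly when one of the following holds for its three points:

* the largest first coordinate occurs at least twice;
* the largest second coordinate occurs at least twice;
* the points satisfy $\alpha a_i+\beta b_i=1$ for some $\alpha,\beta\ge0$.

The points $(\xi,1)$, $(\xi',2)$, $(\xi',3)$ thus pass if and only if $\xi\le\xi'$. With this test and its mirror image, we confine every variable to $[\frac12,2]$.

In the table below, $\xi$ is an $a$-variable and $x,y,z$ are $b$-variables. In the first line, $z$ may also be the constant $\frac52$.

| Points | Relation enforced |
|---|---|
| $(1,30x),\ (6,5z),\ (7,6y)$ | $x+y=z$ |
| $(\frac14,\frac94),\ (\xi,x),\ (\frac94,\frac14)$ | $\xi+x=\frac52$ |
| $(\xi,\frac72),\ (\frac52,\frac52),\ (\frac72,y)$ | $(\frac52-\xi)(\frac52-y)=1$ |

In each line, the ranges of the variables make both largest coordinates unique. The points are collinear exactly when the stated relation holds. Their line then has negative slope, so it has the required form. Each test is therefore equivalent to its relation.

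Represent the unknowns of ETR-INV by $b$-variables. Constants and sums have been dealt with. For $xy=1$, use the first two lines to create an $a$-variable $\frac52-x$ and a $b$-variable $\frac52-y$. Both lie in $[\frac12,2]$, and the third line applied to them says that $xy=1$.

The construction has polynomial size. Given a solution of the system, set the unused entry of each variable's row to $1$. All entries of $C$ then lie in $[\frac14,60]$, which completes the reduction.

Finally, the system $x+x=y$, $xy=1$ forces $x=1/\sqrt2$. Every solution of the corresponding instance has a column with two entries in irrational ratio. ∎

## 7. Concluding remarks.

Once the nondegenerate columns are known, a single degenerate source needs no stand-alone peak. The silent sets decide uniqueness. When these sets are random, stable recovery in polynomial time begins at the same threshold as uniqueness, whatever the amplitudes. With two degenerate columns, even the existence of a separation is $\exists\mathbb R$-complete in the worst case.

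Theorem 3.2 is asymptotic. Its constants were chosen to keep the proof short, and the algorithm has not been tested numerically. We leave open the factor $\ln\ln m$ between parts (a) and (b), the effect of errors in $B$, and whether random silent sets make two degenerate columns tractable with nearly linearly many samples.
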